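# Certified Queues: Making the Cost of Delay Vanish in Black-Box Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Queues allow any stochastic bandit algorithm to run under delayed or batched feedback. With $N$ arms and maximum delay $\tau$, the Stochastic Delayed Bandits (SDB) algorithm of Mandel et al. 2015 adds at most $N\tau$ to the regret under online updating, and $2N\tau$ under batch updating. We show that most of this overhead is avoidable. Our algorithm, Certified Delayed Bandits (CDB), takes the same inputs as SDB and has three guarantees. First, its overhead is below $N\tau$ in both settings. Second, if the best arm is unique, the two bounds fall to $\tau$ and $2\tau$, plus an instance-dependent term logarithmic in $\tau$. Third, for black boxes with UCB-like guarantees, the overhead is at most $o(1)$ as the horizon grows. This holds uniformly over instances with variances bounded away from zero, even if the delays grow as a small power of time. We also determine the exact instance-optimal regret under a fixed delay. Finally, for arbitrary black boxes and equal batches, we show that the optimal worst-case overhead is asymptotically $N\tau/2$.

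## Introduction

Systems that learn from their users must often act before earlier outcomes are known. Since most bandit algorithms assume immediate feedback, it is useful to have one wrapper that makes all of them tolerate delay. The QPM-D algorithm (Joulani, György, and Szepesvári 2013) does this by storing rewards in queues and replaying them to a black-box algorithm BASE. SDB (Mandel et al. 2015) additionally lets an arbitrary HEURISTIC influence which queues are filled. Its main guarantee, Theorem 2 of that paper, is

$$\mathbb E[R_T]\le \mathbb E[R_T^{\rm BASE}]+N\tau$$

under online updating, with $2N\tau$ under batch updating. This bound raises four questions.

First, must a wrapper that follows a stochastic heuristic lose a factor of two in batches? Mandel et al. left this open.

Second, must every bad arm cost a full delay? Purpose-built algorithms avoid this (Lancewicki et al. 2021; Schlisselberg et al. 2025), but they do not preserve the regret of an algorithm chosen by the user.

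Third, must the cost be additive at all? A good algorithm keeps exploring, so a sample collected too early may still be needed later.

Finally, what are the best possible constants?

In this paper we address all four. The main idea is to exempt an arm from the limit on its queue once the data certify that the whole queue carries negligible regret. When BASE asks for a doubtful arm, we fetch about one sample of it and spend the wait on the certified arm. Certification requires exploration, but we show that a good BASE is forced to perform that exploration itself. In the limit, the wrapper pays only for samples that BASE would have drawn without delay.

## Background

There are $N\ge2$ arms with rewards in $[0,1]$, means $\mu_i$, best mean $\mu^*$ and gaps $\Delta_i=\mu^*-\mu_i$. Each arm has an independent *tape* of iid rewards, and its $k$th pull returns the $k$th entry. If arm $i$ is pulled $L_i(T)$ times by time $T$, the regret is $R_T=\sum_i\Delta_iL_i(T)$.

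Let $n_i(s)$ count the pulls of arm $i$ in the first $s$ steps of BASE, run without delay on the same tapes. Then $R_T^{\rm BASE}=\sum_i\Delta_in_i(T)$, and the *overhead* is

$$\mathrm{Ov}_T=\mathbb E[R_T]-\mathbb E[R_T^{\rm BASE}].$$

The reward of pull $t$ becomes usable, with its timestamp, at a time $t'>t$. Its delay is $t'-t$. The delays of the first $T$ pulls are at most an unknown integer $\tau$.

Play proceeds in *rounds*. In each round the learner fixes a distribution $q$, from which the pulls of that round are drawn independently. Under *online updating*, a round is one pull. Under *batch updating*, a round is a batch of unannounced length at most $\tau$, whose rewards arrive when it ends.

Delays and batch lengths may depend on the tapes and on the past, but not on future draws from $q$. We call the schedule *regular* if all delays equal $\tau$ (online) or all batches have length $\tau$ (batch).

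## Certified Delayed Bandits

At the start of a round at time $t$, we feed BASE the tape entries it requests until it asks for one that has not arrived. Let $I$ be the arm on which it is stuck. We then compute the following quantities.

- $S_i$ is the number of pulls of arm $i$ not yet fed to BASE.
- $O_i$ is the length of the longest prefix of tape $i$ that has fully arrived, and $\hat\mu_i$ is the mean of that prefix.
- $B$ is the largest of $1$, the delays observed so far, and $t-u+1$ over pulls $u<t$ whose rewards are missing.

Put

$$\ell_t=8N\ln(et),\qquad z_i=(S_i+B)\ell_t,\qquad r(k,z)=\sqrt{\ln(kz)/k}.$$

Arm $i$ is *certified* if every $O_j\ge1$ and

$$\hat\mu_j+r(O_j,z_i)\le\hat\mu_i-r(O_i,z_i)+1/z_i\qquad\text{for all }j\ne i.$$

The required confidence grows with the length of the queue, which measures what a mistake would cost. It depends only very weakly on $t$.

**Algorithm 1** One round of CDB, with mixing weight $\alpha\in(0,1]$

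1. Feed BASE until it is stuck on an arm $I$. Obtain a distribution $h$ from HEURISTIC.
2. If $I$ is certified, set $q_I=1$.
3. Otherwise, if some arm $c$ is certified, set $q_I=\mathbf 1\{S_I=0\}/(B\ell_t)$ and $q_c=1-q_I$. Pulls of $I$ in such a round are *probes*.
4. Otherwise the round is *open*. For $i\neq I$ set $q_i=\min\{(1-\alpha)h_i+\alpha/N,\ u_i\}$, and give the remaining mass to $I$. Here $u_i=\mathbf 1\{S_i<B\}$ under online updating and $u_i=(1-2S_i/B)^+$ under batch updating.

Step 4 adapts the sampling rule of SDB. The algorithm does not know $T$, $\tau$ or the gaps. All proofs are in the appendix.

**Theorem 1.** *For every BASE, HEURISTIC and instance, under both online and batch updating, CDB satisfies*

$$\mathrm{Ov}_T\le\tau\sum_i\Delta_i+\tfrac14<N\tau .$$

Thus a wrapper that follows a stochastic heuristic can have the same coefficient of $\tau$ as QPM-D, which answers the first question. The proof shows that false certificates cost little, and that the cap $u_i$ leaves room for the expected overshoot of one batch.

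**Theorem 2.** *Suppose the best arm is unique. Let $\Delta$ be the smallest positive gap, and let*

$$\Gamma=\frac{N}{\alpha\Delta^2}\ln\frac{N\tau\ln(eT)\,(1+\mathbb E[R_T^{\rm BASE}])}{\alpha\Delta}.$$

*For every BASE and HEURISTIC, CDB satisfies the following, with absolute implied constants.*

*(a) $\mathrm{Ov}_T\le\tau+O(\Gamma)$ under online updating, and $\mathrm{Ov}_T\le2\tau+O(\Gamma)$ under batch updating.*

*(b) If the schedule is regular, $\tau\le T$, and $H_i$ counts the pulls of arm $i$ among the first $\tau$, then*

$$\mathbb E[R_T]\le\sum_i\Delta_i\,\mathbb E\max\{n_i(T),H_i\}+O(\Gamma).$$

The proof shows that open rounds stop one delay after every arm has logarithmically many samples. In part (b), the only cost linear in $\tau$ comes from pulls made before any feedback exists, and only from those that BASE never uses.

For our main result, let $\mathcal M$ be either all Bernoulli instances or all $[0,1]$-valued instances. Let $\mathcal M_\gamma\subset\mathcal M$ contain those in which every arm has variance at least $\gamma>0$. Call BASE *$(A,p)$-efficient*, where $p\ge1$, if

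$$\mathbb E[n_i(s)]\le A\,\big(\ln(es)/\Delta_i\big)^p$$

for all $s\geq1$, all instances in $\mathcal M$ and all suboptimal $i$. For example, UCB1 satisfies $\mathbb E[n_i(s)]\le 8\ln s/\Delta_i^2+1+\pi^2/3$ (Auer, Cesa-Bianchi, and Fischer 2002), so it is $(8,2)$-efficient.

**Theorem 3.** *For every $p\ge1$ and $\gamma>0$ there is a $\beta>0$ with the following property. Fix $N$, $\alpha$, $D\ge1$ and an $(A,p)$-efficient BASE. Suppose that pull $t$ has delay at most $Dt^\beta$ for every $t$. Under batch updating, suppose also that each batch after the first is at most $D$ times as long as the longest earlier one. Then CDB satisfies*

$$\limsup_{T\to\infty}\ \sup\ \mathrm{Ov}_T\le0,$$

*where the supremum is over $\mathcal M_\gamma$, all heuristics and all such delay processes.*

Every process with delays bounded by $\tau$ qualifies, with $D=\tau$. Ties and arbitrarily small gaps are allowed. For growing delays, the overhead bounds of SDB and QPM-D can be of order $NT^\beta$, which swamps the regret of BASE, while ours is $o(1)$.

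The proof combines two facts. An efficient BASE rarely requests clearly bad arms, so the queues stay short and modest certificates suffice. By a change of measure, it must also sample every arm often enough to supply those certificates.

**Heuristics** The guarantee for SDB limits the harm done by a bad heuristic. Theorem 2(b) also quantifies the benefit of a good one. If HEURISTIC recommends the best arm until feedback first arrives, then $\sum_i\Delta_i\mathbb E[H_i]\le\alpha\tau$, and the overhead is at most $\alpha\tau+O(\Gamma)$.

## Optimal Constants

On a fixed instance, the costs of learning and of delay combine through a maximum. Write $\mathrm{kl}$ for the Bernoulli relative entropy.

**Theorem 4.** *Fix a Bernoulli instance with means in $(0,1)$ and a unique best arm. Consider regular schedules with $\tau=\tau_T=T^{o(1)}$, and let*

$$\rho_T=\sum_{i:\Delta_i>0}\Delta_i\max\left\{\frac{\ln T}{\mathrm{kl}(\mu_i,\mu^*)},\ \frac{\tau}{N}\right\}.$$

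*CDB with $\alpha=1$ and KL-UCB as BASE has expected regret at most $(1+o(1))\rho_T$. Conversely, any algorithm with expected regret at most $T^{o(1)}$ on every Bernoulli instance has expected regret at least $(1-o(1))\rho_T$, on average over relabelings of the arms.*

We next drop all assumptions on BASE and on the instance.

**Theorem 5.** *Consider regular schedules.*

*(a) Under batch updating, a randomized queue algorithm has $\mathrm{Ov}_T\le N\tau/2$ for every BASE, instance and horizon.*

*(b) For all $N\ge4$, $\tau\geq1$ and $\varepsilon>0$, there are a BASE and a horizon such that every algorithm has, on some instance, overhead at least $(N-3)(\tau-1)/2-\varepsilon$ under batch updating. Under online updating the bound is $(N-3)(\tau-1)-\varepsilon$.*

For large $N$ and $\tau$, the optimal coefficients of $N\tau$ are therefore $1$ online and $1/2$ for equal batches. The latter improves the bound of SDB by a factor of four and that of QPM-D by a factor of two.

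The algorithm in (a) is QPM-D with randomly prefilled queues, and it uses no heuristic. The proof of (b) hides the identity of the best arm in rare rewards of bad arms. It applies even to algorithms designed for the given BASE.

## Related Work

**Black-box reductions** The queue simulation is due to Joulani et al. 2013. Their overhead is the gap-weighted sum, over arms, of the expected maximum number of outstanding rewards. To our knowledge, this is the best previous bound for arbitrary black boxes. Heuristic sampling under queue caps, and the running estimate $B$, come from Mandel et al. 2015. The reduction of Yang et al. 2023 takes as input an algorithm that already works in few batches.

**Specific algorithms under delay** Lancewicki et al. 2021 removed the factor $N$ for successive elimination. Schlisselberg et al. 2025 obtained regret $O(\sum_{i:\Delta_i>0}(\ln T/\Delta_i+\sigma\Delta_i/N))$, where $\sigma$ bounds the number of missing observations. These papers also identify $\tau\sum_i\Delta_i/N$ as the order of the unavoidable cost. Theorem 4 sharpens this to an exact expression for regular schedules. Their finite-time bounds can still be better than Theorem 2, for example when the top arms are nearly tied.

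Delay is known to leave the leading asymptotic behavior of particular algorithms unchanged (Vernade, Cappé, and Perchet 2017; Kalkanli and Özgür 2021). Theorem 3 controls the difference of the regrets, and it covers every efficient black box.

**Techniques** Komiyama, Sato, and Nakagawa 2013 proposed spending long lock-up periods on the empirically best arm. Our certificate is a standard confidence-interval test (Even-Dar, Mannor, and Mansour 2006), with its level and tolerance tied to the queue length. The forced-exploration lemma adapts the change of measure of Lai and Robbins 1985. The construction in Theorem 5(b) uses standard XOR secret sharing.

## Conclusion

We presented a queue-based wrapper that retains the worst-case guarantee of SDB and closes its batch gap. It removes the factor $N$ from the term linear in the delay when the best arm is unique, and its overhead vanishes for efficient black boxes. We also found the optimal instance-wise and worst-case constants for regular schedules.

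Our results are theoretical. The exponent $\beta$ in Theorem 3 is very small, and the convergence is slow. Future work includes finding the best $\beta$, improving the dependence of $\Gamma$ on the gaps, and locating the worst-case constant for unequal batches, which lies between $1/2$ and $1$.

## Appendix

### Preliminaries

Let $\mathcal T$ denote the tapes together with the random seed of BASE. Since rewards are fed in tape order, the simulated BASE follows its undelayed run, which is determined by $\mathcal T$.

Write $L_i$ for the current number of pulls of arm $i$. At the start of any round at a time $t\le T$,

$$B\le\tau,\qquad S_I<B,\qquad L_i-S_i\le n_i(T),\qquad L_I-S_I<n_I(T).\tag{1}$$

For the second inequality, if $S_I>0$, then the oldest unfed pull of $I$, made at some time $u$, is still missing. Hence $S_I\le t-u<B$. The last two hold because BASE is stuck on a step numbered at most $t$. Under batch updating we have $S_I=0$. So in both settings a round ends with $S_I\le\tau$.

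Among the first $T$ pulls, call the $k$th pull of arm $i$ *wasted* if $k>n_i(T)$, and give it cost $\Delta_i$. The overhead is at most the expected total cost of wasted pulls.

Every pull is a pull of a certified arm, a probe, or an open pull. Open rounds draw only arms with $S_i<B$. By (1), after an open pull of arm $i$ at position $k$ of its round,

$$L_i\le n_i(T)+B+k.\tag{2}$$

In particular, at most $2N\tau$ open pulls are wasted.

Let $Z$ be the least $z\ge1$ such that, for all $i$ and $k$, the mean of the first $k$ entries of tape $i$ is within $r(k,z)$ of $\mu_i$. Define

$$Y_t=\frac{1+Z\,\mathbf 1\{Z>\ell_t\}}{\ell_t},\qquad m(\delta,z)=\left\lceil\frac{4\ln(z/\delta)}{\delta^2}\right\rceil,\qquad \delta_j(z)=\frac{\max\{\Delta_j,1/z\}}8 .$$

Note that $Y_t$ is determined by $\mathcal T$ and is nonincreasing in $t$.

**Lemma 1.**

*(a) $\Pr(Z>z)\le4N/z^2$ and $\mathbb E[Y_t]\le2/\ell_t$. An arm $i$ certified at time $t$ has $\Delta_i(S_i+B)\le Y_t$.*

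*(b) Let $z\ge\max\{Z,z_i\}$. Arm $i$ is certified if either of the following holds:*

- *it is the unique best arm, and $O_j\ge m(\Delta/4,z)$ for all $j$;*
- *$\Delta_i\le1/(2z)$, and $O_j\ge m(\delta_j(z),z)$ for all $j$.*

*Proof.* (a) Hoeffding's inequality gives $\Pr(Z>z)\le N\sum_k2/(kz)^2\le4N/z^2$. Integrating, $\mathbb E[Z\mathbf 1\{Z>\ell_t\}]\le8N/\ell_t\le1$. If $z_i\ge Z$, certification implies $\Delta_i\le1/z_i$, so $\Delta_i(S_i+B)\le1/\ell_t$. Otherwise $Z>\ell_t$ and $S_i+B<Z/\ell_t$.

(b) Since $z\ge z_i\geq16$, the radius $r(k,z)$ decreases in $k$. For $\delta\le1$, put $\Lambda=\ln(z/\delta)$ and $k=4\Lambda/\delta^2$. Then $\ln(kz)\le\ln(4\Lambda)+2\Lambda\le4\Lambda$. Hence $r(k,z)\le\delta$ whenever $k\ge m(\delta,z)$. Also,

$$\hat\mu_j+r(O_j,z_i)-\hat\mu_i+r(O_i,z_i)\le\Delta_i-\Delta_j+2r(O_j,z)+2r(O_i,z).$$

In the first case the right side is at most $0$. In the second it is at most

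$$\frac1{2z}-\Delta_j+\frac{\Delta_j+1/z}4+\frac1{4z}\le\frac1z\le\frac1{z_i}.\qquad\square$$

**Lemma 2.** *Fix $\kappa,t_0\ge1$. Consider only pulls in the first $\kappa B$ positions of rounds starting at time $t_0$ or later. Among these, wasted probes and wasted pulls of certified arms have expected total cost at most $3\kappa N/\ell_{t_0}$.*

*Proof.* Fix a suboptimal arm $i$. By (1) and Lemma 1(a), such a pull of $i$ as a certified arm leaves

$$L_i\le n_i(T)+S_i+\kappa B\le n_i(T)+\kappa Y_{t_0}/\Delta_i .$$

The wasted pulls of this kind therefore cost at most $\kappa Y_{t_0}$, whose mean is at most $2\kappa/\ell_{t_0}$.

A round that probes $i$ starts with $S_i=0$, and hence with $L_i<n_i(T)$. So a probe can be wasted only in the single round containing the $n_i(T)$th pull of $i$. Condition on $\mathcal T$ and on the history through that pull. At most $\kappa B$ relevant positions remain, and each is a probe with probability at most $1/(B\ell_{t_0})$. This adds at most $\kappa/\ell_{t_0}$. Summing over arms completes the proof. $\square$

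**Lemma 3.** *Let $J$ be a set of steps of BASE determined by $\mathcal T$. Let $F$ count the pulls up to time $T$ in rounds that start with BASE stuck on a step of $J$. Then $\mathbb E[F]\le2\tau\ell_T\,\mathbb E|J|/\alpha$.*

*Proof.* Condition on $\mathcal T$, and consider the rounds stuck on one given step. Until the requested entry is pulled, these rounds start with $S_I=0$. In each case of Algorithm 1, a draw then selects $I$ with probability at least $\alpha/(\tau\ell_T)$. Once the entry is pulled, fewer than $\tau$ further pulls occur before it is fed. Each step thus accounts for at most $\tau\ell_T/\alpha+\tau$ pulls in expectation. $\square$

### Proof of Theorem 1

Fix a suboptimal arm $i$ and condition on $\mathcal T$. Put $y=Y_1/\Delta_i$, and track $x=L_i-n_i(T)$. By (1), $x\le S_i$ at the start of each round. It suffices to show that the final value of $x^+$ has conditional mean at most $\tau+y$, because $N\,\mathbb E[Y_1]\le1/4$.

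A round with $I=i$ ends with $x\le\tau$. A round in which $i$ is certified ends with $x\le y+\tau$, by Lemma 1(a). Under online updating, an open pull of $i$ leaves $x\le B\le\tau$. This settles the online case.

Under batch updating, let $k=\lceil\tau/2\rceil$. An open batch with $I\ne i$ can pull $i$ only if it starts with $x<k$. If $y\ge k$, it follows that $x\le\tau+y$ always.

Suppose instead that $y<k$. Then no batch starting with $x\ge k$ pulls $i$. The final value of $x$ is therefore either below $k$, or is reached in the batch where $x$ first equals $k$.

Condition on the history through the pull at which $x$ first equals $k$. The only case not yet covered is an open batch with $I\ne i$. Let $w$ be the value of $x^+$ at its start. Then $q_i\le1-2w/\tau$, and at most $\tau-k+w$ draws remain. The conditional mean of the final $x$ is at most

$$k+\Big(1-\frac{2w}\tau\Big)(\tau-k+w)=\tau+w-\frac{2w}{\tau}(\tau-k+w)\le\tau .$$

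The last step is trivial for $w=0$, and uses $\tau-k+w\ge\tau/2$ for $w\ge1$. Finally, $\sum_i\Delta_i\le N-1$. $\square$

### Proof of Theorem 2

Let $*$ be the best arm, and put

$$M=\frac{2N\tau^2\ell_T^2\,(1+\mathbb E[R_T^{\rm BASE}])}{\alpha\Delta},\qquad m=m(\Delta/4,M),\qquad t_1=\left\lceil\frac{2Nm}\alpha\right\rceil=O(\Gamma).$$

Apply Lemma 3 to the steps, among the first $T$, in which BASE requests a suboptimal arm. Their expected number is at most $\mathbb E[R_T^{\rm BASE}]/\Delta$. By Markov's inequality and Lemma 1(a), the event

$$G=\{Z\le M\ \text{ and }\ (2\tau+F)\ell_T\le M\}$$

fails with probability at most $2/(N\tau)$.

A round with $I=*$ ends with $S_*\le\tau$, and all other rounds contain $F$ pulls in total. Hence $S_*\le\tau+F$ throughout, and $z_*\le M$ on $G$. By Lemma 1(b), on $G$ no open round starts once all $O_j\ge m$.

At most $2N\tau$ open pulls are wasted. When counting them, we may therefore discard events of probability $O(1/(N\tau))$ at a cost of $O(1)$.

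**Part (a).** Every pull belongs to at least one of four groups.

1. *Pulls beyond position $B$ of their round.* There are none under online updating. Under batch updating each one raises the next value of $B$ by one, so there are at most $\tau$ in total.

2. *Other probes and pulls of certified arms.* By Lemma 2 with $\kappa=t_0=1$, their expected waste costs at most $3/8$.

3. *Other open pulls in rounds with $B<4m$.* By (2), at most $8Nm$ of them are wasted.

4. *Open pulls in rounds with $B\ge4m$.* Here any arm with $L_j<m$ has $u_j\ge1/2$, and so $q_j\ge\alpha/N$. By a Chernoff bound, the probability that $t_1$ such pulls occur and some arm still has $L_j<m$ is at most
$$N\Pr\big(\mathrm{Bin}(t_1,\alpha/N)<m\big)\le Ne^{-m/4}\le\frac1{N\tau}.$$
Once all $L_j\ge m$, a round with all $O_j\ge m$ starts within $\tau$ steps. Outside the discarded events, this group thus contains at most $t_1+\tau$ pulls.

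Adding the four contributions proves (a).

**Part (b).** If $\tau<t_1$, the claim follows from (a). Otherwise, note that the first $\tau$ pulls are open and no cap is active during them. Indeed, online we have $B=t>S_i$, and in the first batch we have $S_i=0$.

The same Chernoff bound shows that all $L_j\ge m$ by time $t_1$, except with probability $1/(N\tau)$. On this event and $G$, at most $t_1$ open pulls occur after time $\tau$. Group 1 contains no pull after time $\tau$, and group 2 is bounded as before. So the waste after time $\tau$ has expected cost $O(\Gamma)$. Among the first $\tau$ pulls, exactly $(H_i-n_i(T))^+$ pulls of arm $i$ are wasted. $\square$

### Proof of Theorem 3

We first show that an efficient BASE must explore.

**Lemma 4.** *There is a $K=K(p,\gamma)\ge3$ such that the following holds for all $z\ge z_0(N,A,p,\gamma)$ and all instances in $\mathcal M_\gamma$. With probability at least $1-N/z$,*

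$$n_j(\lceil z^K\rceil)\ge m(\delta_j(z),z)\qquad\text{for every }j.$$

*Proof.* Fix an arm $j$, with law $\nu_j$ and variance $\sigma_j^2$. Put $d=\Delta_j+1/z$, $m=m(\delta_j(z),z)$ and $s=\lceil z^K\rceil$. For large $z$ we have $m\le s/2$ and $md^2\le C\ln z$, with $C$ an absolute constant. The variance assumption gives $\mu^*\le1-\gamma$, and we may assume $1/z\le\gamma/2$.

We construct a law $\nu_j'$ with mean $\mu^*+1/z$ such that

$$\chi:=\mathbb E_{\nu_j}\big[d\nu_j/d\nu_j'\big]\le\exp(8d^2/\gamma^3).$$

- If $d\le\gamma/2$, give $\nu_j'$ the density $1+v(x)$ with respect to $\nu_j$, where $v(x)=d\,(x-\mu_j)/\sigma_j^2$. Here $|v|\le1/2$, so $1/(1+v)\le1-v+2v^2$. Hence $\chi\le1+2d^2/\gamma$.
- If $d>\gamma/2$, mix $\nu_j$ with a point mass at $1$. The weight on $\nu_j$ is $(1-\mu^*-1/z)/(1-\mu_j)\ge\gamma/2$. Hence $\chi\le2/\gamma\le\exp(8d^2/\gamma^3)$.

Both constructions preserve Bernoulli laws, so the modified instance lies in $\mathcal M$. Write $\Pr'$ for probabilities under it.

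Let $E=\{n_j(s)<m\}$. In the modified instance every other arm has gap at least $1/z$, and on $E$ those arms receive at least $s/2$ pulls. Efficiency and Markov's inequality give $\Pr'(E)\le2NA(z\ln(es))^p/s$.

The event $E$ depends on tape $j$ only through its first $m$ entries. By Cauchy–Schwarz,

$$\Pr(E)^2\le\chi^m\,{\Pr}'(E)\le2NA\,(\ln(es))^p\,z^{8C/\gamma^3+p-K}.$$

With $K=8C/\gamma^3+p+3$, this is at most $z^{-2}$ for large $z$. A union bound over $j$ completes the proof. $\square$

Set $\beta=1/(4K(K+p+4))$. For the rest of this proof, implied constants and the meaning of "large" depend only on $N,A,p,\gamma,\alpha,D$.

**Lemma 5.** *For large $t$, the probability that an open round starts in $[t,2t)$ is $O(t^{-2\beta})$.*

*Proof.* Put $\tau'=D(2t)^\beta$, $y=t^{2\beta}$ and $z=y^{K+p+4}$, so that $z^K=\sqrt t$. For large $t$ we have $2\tau'\ell_{2t}/\alpha\le y$.

Let $J$ contain the first $\lceil y^K\rceil$ steps of BASE, together with those of its first $2t$ steps that request an arm with gap above $1/(2y)$. For large $t$, efficiency gives

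$$\mathbb E|J|\le\lceil y^K\rceil+NA\,(2y\ln(2et))^p\le y^{K+p}.$$

Lemma 3, with horizon $2t$, then gives $\mathbb E[F]\le y^{K+p+1}$. So with probability $1-O(1/y)$, all of the following hold:

- $F\le y^{K+p+2}$;
- $Z\le y$;
- the conclusion of Lemma 4 holds at both $y$ and $z$.

We show that on this event no open round starts in $[t,2t)$.

Consider a round starting before $2t$ with BASE stuck on a step outside $J$. BASE has been fed at least $\lceil y^K\rceil$ rewards, so $O_j\ge m(\delta_j(y),y)$ for all $j$. Moreover $\Delta_I\le1/(2y)$, and $z_I\le2\tau'\ell_{2t}\le y$ by (1). By Lemma 1(b), $I$ is certified. The round therefore pulls only $I$, and ends with $S_I\le\tau'$.

All other rounds contribute at most $F$ pulls up to time $2t$. Hence, at every round start before $2t$, every arm satisfies

$$S_i\le\tau'+F,\qquad S_i\le z_i\le(2\tau'+F)\ell_{2t}\le z .$$

At a round start in $[t,2t)$, BASE has thus been fed at least $t-1-Nz\ge\lceil z^K\rceil$ rewards. So $O_j\ge m(\delta_j(z),z)$ for all $j$. By Lemma 1(b), an optimal arm is certified, and the round is not open. $\square$

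To prove the theorem, fix a large $t_0$ and divide the wasted pulls into three groups.

1. Rounds starting before $t_0$ contain at most $2t_0$ pulls. None is wasted unless $\min_jn_j(T)<2t_0$. Apply Lemma 4 with $z=T^{1/K}$, and note that $m(\delta_j(z),z)\ge\ln z$. The probability of that event therefore tends to zero uniformly as $T\to\infty$.

2. Every round has length at most $DB$. By Lemma 2, wasted probes and wasted pulls of certified arms in later rounds have expected cost at most $3DN/\ell_{t_0}$.

3. By (2), open rounds starting in $[t,2t)$ waste at most $2ND(2t)^\beta$ pulls. By Lemma 5, their expected cost is $O(t^{-\beta})$. Summing over $t=t_0,2t_0,4t_0,\dots$ gives $O(t_0^{-\beta})$.

Thus $\limsup_T\sup\mathrm{Ov}_T\le3DN/\ell_{t_0}+O(t_0^{-\beta})$. Letting $t_0\to\infty$ completes the proof. $\square$

### Proof of Theorem 4

For a suboptimal arm let $a_i=\ln T/\mathrm{kl}(\mu_i,\mu^*)$. On every Bernoulli instance, KL-UCB satisfies $\mathbb E[n_i(T)]\le a_i+o(\ln T)$ (Garivier and Cappé 2011). Any algorithm with subpolynomial regret on every Bernoulli instance satisfies $\Pr(n_i(T)\ge(1-\epsilon)a_i)\to1$ for each $\epsilon>0$ (Lai and Robbins 1985).

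Together these give $\mathbb E|n_i(T)-a_i|=o(\ln T)$. Since $H_i\sim\mathrm{Bin}(\tau,1/N)$, we have $\mathbb E|H_i-\tau/N|\le\sqrt\tau$. Also $\Gamma=O(\ln\tau+\ln\ln T)$. All three quantities are $o(\rho_T)$, so Theorem 2(b) gives the upper bound.

For the converse, raise $\mu_i$ to some $\mu'\in(\mu^*,1)$. The Bretagnolle–Huber inequality and the divergence decomposition (Lattimore and Szepesvári 2020, Theorem 14.2 and Lemma 15.1) give

$$\Pr(L_i(T)>T/2)+{\Pr}'(L_i(T)\le T/2)\ge\tfrac12\exp\big(-\mathbb E[L_i(T)]\,\mathrm{kl}(\mu_i,\mu')\big).$$

The left side is at most $T^{-1+o(1)}$. Letting $\mu'\downarrow\mu^*$ yields $\mathbb E[L_i(T)]\ge(1-o(1))a_i$ under every relabeling.

The law of the first $\tau$ pulls does not depend on the instance. So on average over relabelings, each arm also receives at least $\tau/N$ pulls. Take the larger bound for each arm and sum. $\square$

### Proof of Theorem 5(a)

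Split the arms into pairs, leaving one out if $N$ is odd. Spend one batch on each pair, using probabilities $U$ and $1-U$ with $U$ uniform on $[0,1]$. In all later batches, pull only the arm $I$ on which BASE is stuck.

The initial count $X$ of a paired arm $i$ is uniform on $\{0,\dots,\tau\}$, since $\int_0^1\binom\tau ku^k(1-u)^{\tau-k}du=1/(\tau+1)$. It is also independent of $n=n_i(T)$. The arm receives a further batch only while $L_i<n$.

If $n=0$, at most $X$ pulls are wasted, and $\mathbb E[X]=\tau/2$. If $n\ge1$, at most $(X-n)\bmod\tau$ pulls are wasted, and the mean of this is at most

$$\frac{\tau(\tau-1)/2+\tau-1}{\tau+1}\le\frac\tau2 .$$

The unpaired arm wastes at most $\tau$ pulls. At most $N-1$ arms are suboptimal, so the overhead is at most $(N-2)\tau/2+\tau=N\tau/2$. $\square$

### Proof of Theorem 5(b)

Let $\bar d=(\tau-1)/2$ under batch updating and $\bar d=\tau-1$ under online updating. Fix a small $\eta\in(0,1/4)$. Take $\lambda$ large, so that $\delta=\lambda^{-1/2}\le\eta/2$. Implied constants depend only on $N,\tau,\eta$.

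**Instances.** Each arm $j\le N-3$ holds a *clue*, consisting of a share $w_j\in\{0,1\}^2$ and a flag $f_j\in\{0,1\}$. With probability $1/\lambda$ it pays one of eight positive values, which encodes the clue. Otherwise it pays $0$. Let $G_j$ be the position of the first positive entry on its tape.

Let $j^*$ be the first index with $f_j=1$, or $N-3$ if there is none. Put $(s_1,s_2)=w_1\oplus\dots\oplus w_{j^*}$. The remaining three arms are as follows.

- Arm $a$ always pays $1-\eta$.
- Arm $b$ is Bernoulli with mean $1-\eta+(-1)^{s_1}\delta$.
- Arm $c$ always pays $0$ if $s_2=0$, and is Bernoulli with mean $1-\eta/4$ if $s_2=1$.

Every clue arm has gap at least $1-2\eta$. BASE pulls arms $1,\dots,j^*$ in turn, each until its clue appears, and then plays the best arm. Its regret is at most $\sum_{j\le j^*}\Delta_jG_j$.

Fix any delayed algorithm. We may assume that its overhead is at most $N\tau$ on all these instances, since otherwise we are done. Its expected regret on each is then at most $V=N(\lambda+\tau)$.

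**Step 1: the algorithm must find the clues.** Fix an instance with $s_2=0$ and an index $j\le j^*$. Flipping the second bit of $w_j$ makes arm $c$ best, by a margin of at least $\eta/4$. Consider a history in which clue $j$ is never drawn and $c$ is pulled at most $k$ times. The flip multiplies its probability by at least $(\eta/4)^k$. Markov's inequality in the two instances gives

$$\Pr(L_j(T)<G_j)\le\frac{2V}k+\frac{(4/\eta)^{k+1}V}{T-k}.$$

Choose $k$, and then $T$, so large that all of the clues $1,\dots,j^*$ are drawn with probability at least $1-\lambda^{-4}$. This choice does not depend on the algorithm.

From now on the instance is random. The flags are iid Bernoulli($\eta$), $s_1$ is an independent fair bit, $s_2=0$, and the shares are uniform subject to their XOR constraint. Omitting one constrained share leaves the others iid uniform. Therefore:

(★) Given $j^*\ge j$, the bit $s_1$, the flag $f_j$, and the collection of all clues other than the $j$th are independent.

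Call a pull *surplus* unless it is among the first $G_j$ pulls of an arm $j\le j^*$. Let $W$ be the total gap of the surplus pulls. By Cauchy–Schwarz, the average overhead is at least

$$\mathbb E[W]-\sum_j\mathbb E\big[G_j\mathbf 1\{j\le j^*,\,L_j(T)<G_j\}\big]\ge\mathbb E[W]-O(1/\lambda).\tag{3}$$

In particular, $\mathbb E[W]=O(1)$.

**Step 2: the algorithm searches one arm at a time.** Let $\mathcal F_t$ contain all of the algorithm's randomness, including that used for draws within batches, and the rewards of all pulls before $t$, whether delivered or not.

The *front* at time $t$ is the first arm $j\le j^*$ whose clue has not been drawn, if there is one. It is determined by $\mathcal F_t$. A pull is *stray* if a front exists and a different arm is pulled.

Condition on $\mathcal F_t$. A stray pull of $c$, or of a clue arm before the front, is surplus. A stray pull of a later clue arm is surplus if the front's flag is $1$, which has probability $\eta$ by (★).

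Also by (★), while a front exists, the posterior log-odds of $s_1$ equal the log-likelihood ratio of the rewards of $b$. If this ratio lies in $[-1,1]$, each of $a$ and $b$ is suboptimal with probability at least $1/4$.

So every stray pull made while the ratio lies in $[-1,1]$ adds at least $\delta/4$ to $W$ in conditional expectation. The expected number of such pulls is therefore $O(\sqrt\lambda)$.

Given the instance, the increments of the ratio have mean and variance $O(1/\lambda)$. By Kolmogorov's inequality, it leaves $[-1,1]$ within the first $\lambda^{3/4}$ entries of tape $b$ with probability $O(\lambda^{-1/4})$. Every pull of $b$ made while a front exists is stray. With Markov's inequality, we conclude that the number $\Sigma$ of stray pulls satisfies

$$\Pr(\Sigma>\lambda^{3/4})=O(\lambda^{-1/4}).$$

**Step 3: each discovery is overshot.** The *window* of pull $t$ is its batch under batch updating, and the pulls $t,\dots,t+\tau-1$ under online updating. The arms pulled in the window are determined by $\mathcal F_t$. Call a pull of the front *clean* if its window ends by time $T$ and contains no other arm. Otherwise call it *mixed*.

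The window of a mixed pull contains a stray pull, a discovery of the front's clue, or time $T$. Hence there are at most $\tau(\Sigma+N+1)$ mixed pulls.

Given $\mathcal F_t$, a pull of a clue arm draws its clue with probability $1/\lambda$. Apply a union bound to the first $O(\lambda^{3/4})$ stray or mixed pulls. Together with Step 2, this shows that no stray or mixed pull draws a clue, except with probability $O(\lambda^{-1/4})$.

By Step 1, clean pulls therefore make at least $\mathbb E[j^*]-O(\lambda^{-1/4})$ discoveries in expectation. If $Q$ is the number of clean pulls, this says

$$\mathbb E[Q]/\lambda\ge\mathbb E[j^*]-O(\lambda^{-1/4}).$$

When a clean pull makes a discovery, all later pulls in its window are surplus. Under online updating there are $\tau-1$ of them. Under batch updating, the clean pulls of a batch form an initial segment of it, so on average they are followed by at least $(\tau-1)/2$ pulls.

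Each clean pull makes a discovery with conditional probability $1/\lambda$, and different discoveries overshoot different arms. Hence

$$\mathbb E[W]\ge(1-2\eta)\,\bar d\,\mathbb E[Q]/\lambda .$$

Finally, $\mathbb E[j^*]\ge(1-\eta)^N(N-3)$. By (3), the average overhead is at least

$$(1-2\eta)(1-\eta)^N(N-3)\,\bar d-O(\lambda^{-1/4}).$$

Taking $\eta$ small and then $\lambda$ large makes this at least $(N-3)\bar d-\varepsilon$. Some instance attains at least the average. $\square$
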